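# Minimax Rates for the Mean in Generalized Gaussian Process Functional Regression with Brownian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized Gaussian process functional regression model of Wang and Shi (2014), the common mean is a function of time, while the random effect is a function of a $Q$-dimensional covariate. We determine how accurately the mean can be estimated from $M$ curves with $n$ observations each. We assume Brownian covariates, a known Matérn kernel of smoothness $\nu$, and a canonical exponential family such as the normal, binomial or Poisson. For a mean in a fixed spline space, we prove a minimax lower bound and show that the exact marginal likelihood estimator attains it up to a constant, for every $Q$ and $\nu$ and any growth of $M$ with $n$. The centred mean can often be estimated faster than the usual rate $M^{-1/2}$. Over a ball of twice continuously differentiable means, it can be estimated consistently from a fixed number of curves if and only if $Q\le4$, or $Q=5$ and $\nu\ge2/3$, or $Q\ge6$ and $\nu\ge1$. These are exactly the cases in which time along a Brownian path is not an $H^{\nu+Q/2}$ function of position.

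## 1. Introduction

A concurrent regression model for $M$ non-Gaussian curves, or batches, can be written as
$$E\{z_m(t)\mid \tau_m,x_m\}=b'\{\mu(t)+\tau_m(x_m(t))\},\qquad m=1,\dots,M. \tag{1}$$
Here $b'$ is an inverse link, $\mu$ is a common mean, $x_m(t)\in\mathbb R^Q$ is a functional covariate, and the $\tau_m$ are independent Gaussian processes on $\mathbb R^Q$. Wang and Shi (2014) introduced this generalized Gaussian process functional regression (GGPFR) model, extending Shi et al. (2007). They studied information consistency for an individual curve with a known mean. Their Remark 3 asks for convergence rates of the estimated mean as $M$, the number $n$ of observations per curve, or both increase. Their Remark A.2 leaves its consistency open.

Earlier work suggests two benchmarks. In functional data analysis, the squared error of the mean contains a term $M^{-1}$, however densely the curves are sampled (Li and Hsing, 2010; Cai and Yuan, 2011). In mixed models, a coefficient typically has squared error $M^{-1}$ if it is paired with a random effect, and $(Mn)^{-1}$ otherwise (Nie, 2007; Jiang et al., 2022).

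In model (1) the answer depends on the geometry of the covariate path. If the path returns at time $t$ to near its position at time $s$, the random effect almost cancels and the data reveal $\mu(t)-\mu(s)$. The aim of this paper is to measure this information for Brownian covariates and a known Matérn kernel. For a spline mean we obtain a continuum of rates between the two benchmarks, with matching lower bounds that include the logarithmic factors. Brownian motion has no double points when $Q\ge4$ (Dvoretzky et al., 1950), so in those dimensions the gain comes entirely from near returns.

The closest statistical results concern spatial regression. Bolin and Wallin (2024) show that a Gaussian regression coefficient is estimated consistently when its regressor lies outside the Cameron–Martin space of the error. Datta and Stein (2025) find smoothness thresholds when the regressor is a Gaussian field. In (1) the Cameron–Martin space consists of restrictions of Sobolev functions to a random fractal. We decide when it contains the mean, obtain rates, and allow discrete responses.

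The closest probabilistic work is that of Perkins and Taylor (1988) on the closest approach of a Brownian path to itself. Our exponent $2/3$ corresponds to their uniform escape rate in dimension five. The statistical problem requires the combined contribution of all near returns, which gives a different threshold from dimension six onwards.

Section 2 specifies the model and the estimator, and Section 3 states the results. Examples and discussion follow in Sections 4 and 5. The proofs are in the appendices.

## 2. Generalized Gaussian process functional regression model

### 2.1 The Model

We observe $(z_{mi},x_m(t_i))$ at $t_i=i/n$, $i=1,\dots,n$. Given the covariates and latent processes, the $z_{mi}$ are independent, with densities
$$\exp\{z\eta_{mi}-b(\eta_{mi})\},\qquad \eta_{mi}=\mu(t_i)+\tau_{mi},\qquad \tau_{mi}=\tau_m(x_m(t_i)),$$
relative to a fixed measure. We use the following conditions.

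**(A1)** The function $b$ is finite on $\mathbb R$, and $|\log b''(\eta)|\le\kappa(1+|\eta|)$ for some $\kappa$.

**(A2)** The $\tau_m$ are independent centred stationary Gaussian processes with a known kernel $k$. Its spectral density lies between two positive multiples of $(1+\|\xi\|^2)^{-\alpha}$, where $\alpha=\nu+Q/2$ and $\nu>0$.

**(A3)** The $x_m$ are independent standard Brownian motions in $\mathbb R^Q$, independent of the $\tau_m$.

Condition (A1) covers normal responses with known variance, binomial responses with the logit link, and Poisson responses with the log link. Condition (A2) covers Matérn kernels with arbitrary length-scales. It makes the reproducing kernel Hilbert space (RKHS) norm $\|\cdot\|_k$ equivalent to the norm of the Sobolev space $H^\alpha(\mathbb R^Q)$.

We call $\int_0^1\mu$ the *level* and $\mu^\circ=\mu-\int_0^1\mu$ the *centred mean*.

### 2.2 Empirical Bayesian Learning

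Let $\mathcal S\subset C^1[0,1]$ be a fixed linear space of finite dimension $D\ge2$ containing the constants, such as the cubic splines with given knots. Fix $L>0$ and put $\mathcal S_L=\{\mu\in\mathcal S:\|\mu\|_\infty\le L\}$. Let $\Sigma_m$ be the covariance matrix of $(\tau_{mi})_{i\le n}$ given the covariates. The estimator $\hat\mu$ maximizes over $\mathcal S_L$ the exact marginal log-likelihood
$$l(\mu)=\sum_{m}\log\int\prod_i \exp\{z_{mi}\eta_{mi}-b(\eta_{mi})\}\,dN(0,\Sigma_m).$$

For a function $g$ on $[0,1]$, write $\mathbf g=(g(t_i))_{i\le n}$ and
$$J_m(g)=\mathbf g^T(I+\Sigma_m)^{-1}\mathbf g,\qquad J=\sum_{m}J_m,\qquad J_{\mathcal G}=\sum_{m\in\mathcal G}J_m .$$
For normal responses of unit variance, $J$ is the Fisher information. The usual kernel ridge calculation gives
$$J_m(g)=\min_f\Big[\sum_i\{g(t_i)-f(x_m(t_i))\}^2+\|f\|_k^2\Big]. \tag{2}$$
Thus $J_m(g)$ is the cost of imitating a function of time by a function of position.

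## 3. Consistency

The first result shows that $J$ also governs non-Gaussian responses. It holds for any fixed design.

**Theorem 1:** Assume (A1). Let the $\Sigma_m$ be arbitrary known, nonrandom covariance matrices with diagonal entries at most $A$, and let $\mu\in\mathcal S_L$.

(i) If $J(g)\le D$, then $\mathrm{KL}(P_\mu,P_{\mu+g})\le CJ(g)$.

(ii) Suppose that $J$ is positive definite on $\mathcal S$. Suppose also that some set $\mathcal G$ of batches satisfies $J\le AJ_{\mathcal G}$ on $\mathcal S$ and $E\max_i|\tau_{mi}|\le A$ for $m\in\mathcal G$. Then
$$P_\mu\{J(\hat\mu-\mu)>R^2\}\le\epsilon(R),\qquad\text{where }\epsilon(R)\to0\text{ as }R\to\infty .$$

The constant $C$ and the function $\epsilon$ depend only on $\kappa,A,L,D$.

For Brownian covariates, put
$$h=n^{-1/(2\nu+2)},\qquad \bar M=\min(M,1/h),\qquad \ell_6=\log n,\qquad \ell_Q=1\ \ (Q\ge7),$$
and define $\mathcal I=\mathcal I_{M,n}$ by Table 1.

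*Table 1. Order of the information about the centred mean.*

| $Q$ | $\nu$ | $\mathcal I$ |
|---|---|---|
| 1 | any | $Mn$ |
| 2 | any | $Mn/\log n$ |
| 3 | any | $Mn^{(2\nu+1)/(2\nu+2)}$ |
| 4 | any | $Mn^{\nu/(\nu+1)}\min(1,M/\log n)$ |
| 5 | $\nu<1/2$ | $M$ |
| 5 | $\nu=1/2$ | $M\log(1+\bar M)$ |
| 5 | $1/2<\nu<2/3$ | $M\bar M^{2\nu-1}$ |
| 5 | $\nu=2/3$ | $M\bar M^{1/3}\log^{4/3}\{2+1/(Mh)\}$ |
| 5 | $\nu>2/3$ | $M\bar M^{1/3}n^{(3\nu-2)/(3\nu+3)}$ |
| $\ge6$ | $\nu<1$ | $M$ |
| $\ge6$ | $\nu=1$ | $M\ell_Q\log n$ |
| $\ge6$ | $\nu>1$ | $M\ell_Q\,n^{(\nu-1)/(\nu+1)}$ |

**Theorem 2:** Assume (A1)–(A3), and let $M=M_n\ge1$ be any sequence. There is $c>0$ such that
$$\liminf_{n\to\infty}\ \inf_{\tilde\mu}\ \sup_{\mu\in\mathcal S_L}P_\mu\big(\|\tilde\mu-\mu^\circ\|_\infty\ge c\,\mathcal I^{-1/2}\big)\ge\tfrac13,$$
where the infimum is over all estimators. The marginal likelihood estimator attains this rate:
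$$\lim_{R\to\infty}\ \limsup_{n\to\infty}\ \sup_{\mu\in\mathcal S_L}P_\mu\big(\|\hat\mu^\circ-\mu^\circ\|_\infty>R\,\mathcal I^{-1/2}\big)=0 .$$
Both statements also hold for the level, with $M$ in place of $\mathcal I$.

The last result does not use a spline space. Put $\nu_c=0$ for $Q\le4$, $\nu_c=2/3$ for $Q=5$, and $\nu_c=1$ for $Q\ge6$.

**Theorem 3:** Let $\nu>0$.

(i) Let $x$ be Brownian motion in $\mathbb R^Q$. If $\nu<\nu_c$, then almost surely every Lipschitz function on $[0,1]$ equals $f\circ x$ for some $f\in H^{\nu+Q/2}(\mathbb R^Q)$. If $\nu\ge\nu_c$, then almost surely no nonconstant $C^1$ function has this form.

(ii) Assume (A1)–(A3) and fix $M$. There is an estimator of $\mu^\circ$ that is consistent in supremum norm, uniformly over $\{\mu:\|\mu\|_{C^2}\le L\}$, if and only if $\nu\ge\nu_c$.

Theorem 1 is proved in Appendix A, and Theorems 2 and 3 in Appendices B–D.

**Remark 1.** For $Q\ge3$, the table can be read informally as follows. A return to within distance $r\ge h$ after a lag $T$ carries information of order $r^{-2\nu}T^2$. For $Q\ge7$, the roughly $r^{-2}$ short loops with $T\asymp r^2$ dominate. They give $r^{2-2\nu}$ per curve, and hence the threshold 1. For $Q=5$ the longest loop dominates. On one curve it has $T\asymp r^{2/3}$, which gives the threshold $2/3$.

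**Remark 2.** The lower bound remains valid if the hyper-parameters are unknown or the class of means is enlarged. It therefore applies to every fitting method, including those based on Laplace approximation.

## 4. Examples

**(i) Matérn kernel with $\nu=3/2$.** This is one of the kernels used by Wang and Shi. For fixed $M$, the optimal squared error of the centred spline mean has the following order.

| $Q$ | 1 | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|---|
| $1/\mathcal I$ | $n^{-1}$ | $n^{-1}\log n$ | $n^{-4/5}$ | $n^{-3/5}\log n$ | $n^{-1/3}$ | $n^{-1/5}/\log n$ | $n^{-1/5}$ |

The rate stops deteriorating at dimension seven.

**(ii) Five covariates.** Let $Q=5$, $1/2<\nu<2/3$ and $n\ge M^{2\nu+2}$. No fixed number of curves permits consistent estimation. Nevertheless, the optimal error of the centred mean is $M^{-\nu}$, which is smaller than $M^{-1/2}$. For the exponential kernel, $\nu=1/2$, it is $\{M\log(1+M)\}^{-1/2}$.

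**(iii) Squared exponential kernel with a linear term.** This is the main kernel of Wang and Shi. Take it to be known, keep (A1) and (A3), and fix $M$. With high probability all paths stay in a fixed large cube. On that cube the RKHS embeds continuously in every Sobolev space. By (2), $J$ then dominates a multiple of its Matérn counterpart, for every $\nu$.

Lemma 3 below and Theorem 1, with $\mathcal G$ containing all batches, give
$$\|\hat\mu^\circ-\mu^\circ\|_\infty=O_P(n^{-1/2+\varepsilon})$$
for every $\varepsilon>0$ and every $Q$. The exponent $1/2$ cannot be improved, by Theorem 1(i) and the bound $J(g)\le Mn\|g\|_\infty^2$.

## 5. Discussion

For Brownian covariates and a known Matérn kernel, we have found the optimal rate for a spline mean and the exact condition for nonparametric consistency from finitely many curves. The level always has error of order $M^{-1/2}$. The centred mean has that error only in the rows of Table 1 where $\mathcal I\asymp M$.

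Three questions are not settled here. The upper bound uses the exact likelihood and known hyper-parameters, so we do not claim it for a Laplace approximation or for joint estimation. For infinite-dimensional classes we have not found the optimal rate. Finally, Theorem 1 applies to any covariate paths, but our evaluation of $J$ uses independent increments. Fractional Brownian covariates would need further arguments.

## APPENDIX A. Proof of Theorem 1

*Part (i).* We shift the Gaussian prior, as in the regret bounds of Seeger et al. (2008). For one batch put $\mathbf e=(I+\Sigma_m)^{-1}\mathbf g$. Then $\mathbf g=\Sigma_m\mathbf e+\mathbf e$ and $J_m(g)=\mathbf e^T\Sigma_m\mathbf e+\|\mathbf e\|^2$.

To generate $P_{\mu+g}$, give the latent vector mean $\Sigma_m\mathbf e$ and add $\mathbf e$ to the natural parameter. The divergence between the two joint laws of latent vector and responses is
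$$\tfrac12\mathbf e^T\Sigma_m\mathbf e+\sum_iE\{b(\eta_{mi}+e_i)-b(\eta_{mi})-b'(\eta_{mi})e_i\}.$$
Since $|e_i|\le\sqrt D$, (A1) bounds this by $CJ_m(g)$. Marginalizing reduces divergence, and divergences add over batches.

*Part (ii).* Choose coordinates $u\in\mathbb R^D$ on $\mathcal S$ that are centred at $\mu$ and orthonormal for $J$. Let $\mathcal U$ be the set of points within Euclidean distance 1 of $\mathcal S_L$. By Cauchy–Schwarz,
$$g(t_i)^2\le\{1+(\Sigma_m)_{ii}\}J_m(g). \tag{3}$$
So the means in $\mathcal U$ are uniformly bounded at the design points.

*Step 1: curvature.* The inequality of Brascamp and Lieb (1976, Theorem 4.1) states that, under a density proportional to $e^{-V}$ with $\nabla^2V$ positive definite,
$$\operatorname{Var}F\le E\{\nabla F^T(\nabla^2V)^{-1}\nabla F\}.$$
Its use to bound the curvature of a marginal density also goes back to that paper.

Write the latent vector as $S\zeta$, where $S=\Sigma_m^{1/2}$ and $\zeta$ is standard normal. Let $W=\operatorname{diag}\{b''(\eta_{mi})\}$. The negative log posterior of $\zeta$ has Hessian $I+SWS$. The log-likelihood $l_m$ of the batch therefore satisfies, in direction $g$,
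$$\begin{aligned}-\partial_g^2l_m&=E_u(\mathbf g^TW\mathbf g\mid z)-\operatorname{Var}_u\{\mathbf g^Tb'(\eta_m)\mid z\}\\&\ge E_u\big[\mathbf g^T\{W-WS(I+SWS)^{-1}SW\}\mathbf g\mid z\big]\\&=E_u\{\mathbf g^T(W^{-1}+\Sigma_m)^{-1}\mathbf g\mid z\}\ \ge\ \omega_mJ_m(g),\end{aligned}$$
where $\omega_m=E_u\{\min(1,\min_iW_{ii})\mid z\}$. In particular, $l$ is concave.

For $m\in\mathcal G$ and $u\in\mathcal U$, Jensen's inequality, (A1) and Gaussian concentration of $\max_i|\tau_{mi}|$ give $E_u\omega_m^{-D}\le C$. For a unit vector $v$,
$$A^{-2}\le J_{\mathcal G}(v)^2\le\sum_{m\in\mathcal G}\omega_mJ_m(v)\cdot\sum_{m\in\mathcal G}\omega_m^{-1}\operatorname{tr}J_m .$$
Let $\lambda(u)$ be the least eigenvalue of $-\nabla^2l(u)$. Since $\sum_m\operatorname{tr}J_m=D$, Minkowski's inequality yields
$$E_u\lambda(u)^{-D}\le C,\qquad u\in\mathcal U. \tag{4}$$

*Step 2: localization.* Let $F$ be the event that $l(u)\ge l(0)-K$ throughout the unit ball. By concavity it suffices to check this at the $2D$ points at distance $\sqrt D$ along the coordinate axes. The positive part of a log-likelihood ratio has expectation at most $\mathrm{KL}+1$, so part (i) gives $P_0(F^c)\le C/K$. On $F$, concavity gives $\|\nabla l(0)\|\le K$.

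Suppose that $F$ holds and $\|\hat u\|>R\ge1$. Put $v=\hat u/\|\hat u\|$, so that $l(Rv)\ge l(0)$. Take $y\perp v$ with $\|y\|\le1/2$, and $0\le s\le R/2$. The point $y+sv$ lies in $\mathcal U$, and it is a convex combination of $Rv$ and a point of the unit ball. Hence
$$-K\le\varphi(s):=l(y+sv)-l(0)\le KR .$$
By concavity, $|\varphi'|\le16K$ on $[R/8,3R/8]$. So $-\varphi''\le256K/R$ on a subset of that interval of length at least $R/8$. Integrating over $y$, the set
$$\{u\in\mathcal U:\ \|u\|\le R,\ \ l(u)\ge l(0)-K,\ \ \lambda(u)\le256K/R\}$$
has volume at least $cR$.

On the other hand, a change of measure and (4) show that a given $u$ belongs to this set with $P_0$-probability at most $Ce^K(K/R)^D$. Its expected volume is therefore at most $Ce^KK^D$. It follows that
$$P_0(\|\hat u\|>R)\le C/K+Ce^KK^D/R .$$
Take $K=\frac12\log R$. $\square$

## APPENDIX B. An upper bound for the information

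From now on (A2) and (A3) hold, and $|\cdot|$ is the maximum norm on $\mathbb R^Q$. We round $h$ to a power of 2, which changes only constants. Sums over $r$ and $T$ run over powers of 2. Constants do not depend on $M$ or $n$. Note that $\mathcal I\ge cM$ for large $n$.

**Lemma 1:** For each $\varepsilon>0$ there is $C$ such that, for large $n$ and all $M$, with probability at least $1-\varepsilon$,
$$J(g)\le C\big(M\|g\|_\infty^2+\mathcal I\|g'\|_\infty^2\big)\quad\text{for all Lipschitz }g .$$

*Proof. Step 1: imitating time.* We build $f$ scale by scale, in the spirit of Whitney (1935). Take a smooth $\phi\ge0$, supported in $[-1,1]^Q$, whose integer translates sum to one. For a cell $B=r(j+[-1,1]^Q)$, $j\in\mathbb Z^Q$, put $\phi_B=\phi(\cdot/r-j)$ and $B^*=r(j+[-5,5]^Q)$.

For one path, let $\mathcal V_r$ be the set of cells of scale $r$ visited during $[0,1]$, and let $s_B$ be the first visit time. Let $\Delta_B$ be the time between the first and last visits to $B^*$ during $[0,1]$, and put $S(r)=\sum_{B\in\mathcal V_r}\Delta_B^2$. Define
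$$f_1=\sum_{B\in\mathcal V_1}g(s_B)\phi_B,\qquad f_r=\sum_{B\in\mathcal V_r}\sum_{B'\in\mathcal V_{2r}}\{g(s_B)-g(s_{B'})\}\phi_B\phi_{B'}\quad(r<1).$$
On the path, $f=\sum_{h\le r\le1}f_r$ telescopes to $\sum_{B\in\mathcal V_h}g(s_B)\phi_B$. Thus
$$|g(t)-f(x(t))|\le\|g'\|_\infty\Delta(t),\qquad\Delta(t)=\sup\{t-s:0\le s\le t,\ |x(s)-x(t)|\le2h\}. \tag{5}$$
Also $\Delta(t)\le\Delta_B$ for any cell $B$ of scale $h$ containing $x(t)$.

If $B'$ meets $B$, then $B'\subset B^*$, so $|s_B-s_{B'}|\le\Delta_B$. Bounded overlap gives $\|\partial^\gamma f_r\|_2^2\le C\|g'\|_\infty^2r^{Q-2|\gamma|}S(r)$ for each multi-index $\gamma$. For an integer $d>\alpha$ we have $\sum_{r\le1}r^{2\alpha}(1+r\|\xi\|)^{-2d}\le C(1+\|\xi\|)^{-2\alpha}$. Cauchy–Schwarz in the Fourier domain then gives, for any set of scales $r<1$,
$$\Big\|\sum_rf_r\Big\|_k^2\le C\sum_rr^{-2\alpha}\!\int(1+r\|\xi\|)^{2d}|\hat f_r(\xi)|^2d\xi\le C\|g'\|_\infty^2\sum_rr^{-2\nu}S(r). \tag{6}$$
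By (2), $J(g)\le C\|g\|_\infty^2\sum_m\#\mathcal V_{1,m}+C\|g'\|_\infty^2\,\Xi$, where
$$\Xi=\sum_m\Big\{\sum_{h\le r<1}r^{-2\nu}S_m(r)+\sum_i\Delta_m(t_i)^2\Big\}.$$

By scaling, a piece of path of duration $r^2$ meets a bounded expected number of the cubes $B^*$. The whole path therefore meets at most $Cr^{-2}$ of them in expectation, and $\sum_m\#\mathcal V_{1,m}=O_P(M)$.

For $Q=1$, apply this bound to the constant $g(0)$, and use $J(g-g(0))\le Mn\|g'\|_\infty^2$. For $Q\ge2$ it remains to prove that $\Xi=O_P(\mathcal I)$.

*Step 2: return probabilities.* For $T\ge r^2$ put
$$\pi(r,T)=1/\log(2T/r^2)\quad(Q=2),\qquad\pi(r,T)=(r^2/T)^{Q/2-1}\quad(Q\ge3).$$
From any starting point, the path hits a given cube of side $10r$ during $[T,2T]$ with probability at most $C\pi(r,T)$. Indeed, the expected time within distance $r$ of the cube during $[T,3T]$ is at most $Cr^QT^{1-Q/2}$. Given a hit, it is at least $\int_0^TP(|x(u)|\le r)\,du$. This integral is at least $cr^2$, and at least $cr^2\log(2T/r^2)$ when $Q=2$.

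The strong Markov property and time reversal give, respectively,
$$E\#\{B\in\mathcal V_r:T<\Delta_B\le2T\}\le Cr^{-2}\pi(r,T),\qquad P\{T<\Delta(t)\le2T\}\le C\pi(h,T). \tag{7}$$
Given numbers $T_r\in[r^2,1]$, let $\mathcal E$ be the event that $\Delta_B\le T_r$ for all paths, all $r\ge h$ and all $B\in\mathcal V_r$. Since $n\asymp h^{-2\nu-2}$,
$$E(\Xi1_{\mathcal E})\le CM\sum_{h\le r\le1}r^{-2\nu-2}\sum_{r^2\le T\le T_r}T^2\pi(r,T). \tag{8}$$

For $Q=2,3,6$ and $Q\ge7$, take $T_r=1$. The inner sum is then of order $1/\log(2/r)$, $r$, $r^4\log(2/r)$ and $r^4$, respectively. In each case (8) is at most $C\mathcal I$.

*Step 3: $Q=5$.* Take $T_r=\min(1,K\mathcal I^{1/2}r^\nu)$. This is at least $r^2$ for large $K$, because $\mathcal I\ge c\max(1,h^{4/3-2\nu})$. In each of the five cases of Table 1,
$$M\sum_{h\le r\le1}\min\big(r^{1-2\nu},\ \mathcal I^{1/4}r^{1-3\nu/2}\big)\le C\mathcal I .$$
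To check this, use the first entry for $r\ge1/M$ and the second for $r<1/M$, and sum the geometric series. Hence (8) is at most $CM\sum_rr^{1-2\nu}T_r^{1/2}\le CK^{1/2}\mathcal I$. By (7),
$$P(\mathcal E^c)\le CM\sum_{r:T_r<1}rT_r^{-3/2}\le\frac{CM}{K^2\mathcal I}\sum_rr^{1-2\nu}T_r^{1/2}\le CK^{-3/2}.$$

*Step 4: $Q=4$.* Put $T_*=\min(1,KM/\log n)$. Take $T_r=T_*$ for $r\le\sqrt h$, and $T_r=1$ otherwise. Then (8) is at most $CM(h^{-2\nu}T_*+h^{-\nu})\le CK\mathcal I$.

To bound $P(\mathcal E^c)$ we use a classical estimate (Aizenman, 1985). For independent Brownian motions $y,y'$ in $\mathbb R^4$ and small $\rho$,
$$P\Big\{\min_{u,v\in[1/4,2]}|y(u)-y'(v)|<\rho\Big\}\le C/\log(1/\rho). \tag{9}$$
We prove this form by the method of Khoshnevisan (2003). Let $Z$ be $\rho^{-4}$ times the area of $\{(u,v)\in[1/4,3]^2:|y(u)-y'(v)|\le2\rho\}$. Independent increments give
$$EZ^2\le C\rho^{-4}\int_0^3\!\!\int_0^3\min\{1,\rho^2/(a+a')\}^2\,da\,da'\le C\log(1/\rho).$$
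Let $Z_{uv}$ be the expectation of $Z$ given $y$ up to time $u$ and $y'$ up to time $v$. If $u,v\in[1/4,2]$ and $|y(u)-y'(v)|<\rho$, then
$$Z_{uv}\ge\rho^{-4}\int_0^1\!\!\int_0^1P(|y(a+a')|\le\rho)\,da\,da'\ge c\log(1/\rho).$$
Doob's inequality, applied in each variable, gives $E\sup Z_{uv}^2\le16EZ^2$ over rational $u,v$. This proves (9).

If $\mathcal E$ fails, then $T_*<1$ and some path has $|x(t)-x(s)|\le10\sqrt h$ with $t-s\in[T,2T]$, for some $T\ge T_*/2$. One of the $O(1/T)$ multiples of $T/4$ lies in $[s+T/4,t-T/4]$. Apply (9), after scaling, to the backward and forward paths from that time. Since $T\ge c/\log n$, we get
$$P(\mathcal E^c)\le CM\sum_{T\ge T_*/2}(T\log n)^{-1}\le C/K .$$
In Steps 3 and 4, taking $K$ large and applying Markov's inequality gives $\Xi=O_P(\mathcal I)$. $\square$

## APPENDIX C. A lower bound for the information

For each $r\le1$, partition $\mathbb R^Q$ into a grid of cubes $B$ of side $r$, with any origin. Fix $\Lambda\ge1$, and let $B^+$ be the concentric cube of side $(2\Lambda+3)r$. Let $o_B(f)$ be the uniform distance on $B^+$ from $f$ to the polynomials of degree less than $d$. The following is a standard oscillation inequality (see Dorronsoro, 1985).

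**Lemma 2:** If $d>\alpha$, then $\sum_{r\le1}r^{-2\nu}\sum_Bo_B(f)^2\le C\|f\|_k^2$. If $Q\le2$ and $d=1$, then $\sum_Bo_B(f)^2\le C\|f\|_k^2$ for every real $r\in(0,1]$.

*Proof.* Suppose that $\hat F$ is supported in $\|\xi\|\le\lambda$. Then $F=F*\chi_\lambda$, where $\chi_\lambda=\lambda^Q\chi(\lambda\,\cdot)$ for a fixed Schwartz function $\chi$. So $|F|^2\le C|F|^2*|\chi_\lambda|$, and
$$\sum_B\sup_{B^+}|F|^2\le C\max(\lambda,1/r)^Q\|F\|_2^2 .$$
Split $f=\sum_\lambda f_\lambda$ into dyadic frequency bands, $\lambda=1,2,4,\dots$, so that $\sum_\lambda\lambda^{2\alpha}\|f_\lambda\|_2^2\le C\|f\|_k^2$. If $r\lambda\ge1$, apply the last bound to $f_\lambda$. Otherwise apply it to the derivatives of order $d$ and use Taylor's theorem. This gives
$$\Big\{\sum_Bo_B(f_\lambda)^2\Big\}^{1/2}\le C\lambda^{-\nu}\min\{1,(r\lambda)^{d-Q/2}\}\,\lambda^\alpha\|f_\lambda\|_2 .$$
The second assertion follows by summing over $\lambda$. For the first, multiply by $r^{-\nu}$ and use Young's convolution inequality with the summable sequence $\min\{(r\lambda)^{-\nu},(r\lambda)^{d-\alpha}\}$. $\square$

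For a dyadic interval $U\subset[0,1]$, let $\mathcal C_U=\{g\in C^1[0,1]:1\le|g'|\le2\text{ on }U\}$. Let $\mathcal G=\{m:\sup_{t\le1}|x_m(t)|\le A\}$.

**Lemma 3:** For each $U$ and $\varepsilon>0$ there are $A$ and $c>0$ such that, for large $n$ and all $M$,
$$P\Big\{\inf_{g\in\mathcal C_U}J_{\mathcal G}(g)\ge c\,\mathcal I\Big\}\ge1-\varepsilon .$$

*Proof.* Let $a$ be the length of $U$. In Steps 1–4, constants do not depend on $a$ unless this is indicated, although the required size of $n$ may. For each path, place the origin of the grids at its position at the left endpoint of $U$.

*Step 1: regular returns.* For $Q\ge3$, take $d>\alpha$ and dyadic scales $r\in[h,1]$, and put $q=\lfloor nr^2\rfloor$. For $Q\le2$, take $d=q=1$ and a single scale: $r=1/n$ if $Q=1$, and $r=(n\log n)^{-1/2}$ if $Q=2$. In all cases put $\delta=q/n$.

A *type* is a pair $(r,T)$, with $T$ a power of 2 and $8\Lambda\delta\le T\le a/4$. A *return* of this type is a pair $s<t$ of multiples of $\delta$ such that $[s-\delta,t+\delta]$ lies in the interior of $U$ and
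$$T\le t-s\le2T,\qquad|x(t)-x(s)|\le r .$$

For $Q\le2$, put $\Lambda=1$ and call every return *regular*. For $Q\ge3$, consider the two clouds
$$y_j=\{x(s-j/n)-x(s)\}/r\qquad\text{and}\qquad y_j=\{x(t+j/n)-x(t)\}/r,\qquad1\le j\le q.$$
Call the return regular if each cloud satisfies $\max_j|y_j|\le\Lambda$ and
$$\sup_{|y|\le1}\psi(y)^2\le\Lambda^2q^{-1}\sum_j\psi(y_j)^2\quad\text{for all polynomials }\psi\text{ of degree less than }d. \tag{10}$$

Here $q\to\infty$ uniformly over $r\ge h$. The quadratic form $q^{-1}\sum_j\psi(y_j)^2$ converges in law to $\int_0^1\psi(x(u))^2du$. This limit is almost surely positive definite, because Brownian positions at finitely many distinct times have a joint density. We may therefore fix $\Lambda$ so that each cloud qualifies with probability at least $1/2$ for large $n$. The two clouds and $x(t)-x(s)$ are independent.

*Step 2: returns force information.* Let $V_m(r,T)$ be the number of cubes that contain the point $x_m(s)$ of some regular return of type $(r,T)$. Put $w=r^{-2\nu}T^2$ for $Q\ge3$, and $w=T^2$ for $Q\le2$. We claim that
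$$J_m(g)\ge c\sum_{(r,T)}w\,V_m(r,T),\qquad g\in\mathcal C_U. \tag{11}$$

Take any $f$, and put $e_i=g(t_i)-f(x(t_i))$ and $\bar e_B^{\,2}=q^{-1}\sum_{i:x(t_i)\in B^+}e_i^2$. Consider a regular return with $x(s)\in B$, and let $\psi$ be a best polynomial approximation to $f$ on $B^+$.

For $Q\ge3$, the positions defining both clouds lie in $B^+$. On the first cloud, the root mean square of $\psi-g(s)$ is at most $o_B+\bar e_B+2\delta$. The same holds for $\psi-g(t)$ on the second. By (10), $\psi(x(t))$ is within $\Lambda(o_B+\bar e_B+2\delta)$ of both $g(s)$ and $g(t)$. Since $|g(t)-g(s)|\ge T\ge8\Lambda\delta$,
$$T^2\le C(o_B^2+\bar e_B^{\,2}).$$
For $Q\le2$ this follows directly from the residuals at $s$ and $t$.

For a given cube, the sum of $T^2$ over its types is at most twice the largest term. Also $\sum_B\bar e_B^{\,2}\le Cq^{-1}\sum_ie_i^2$, and for $Q\ge3$ we have $\sum_{r\ge h}r^{-2\nu}/q\le C$. Lemma 2 and (2) now give (11).

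*Step 3: counting returns.* Fix a type. Let $N$ be the total number of regular returns on the $M$ paths, and let $V=\sum_mV_m\le N$. Put
$$p_j=\Big(\frac{r^2}{j\delta}\Big)^{Q/2},\qquad\bar N=\frac{MaT}{\delta^2}\Big(\frac{r^2}{T}\Big)^{Q/2},\qquad\gamma=1+\sum_{j\le2T/\delta}jp_j .$$
Then $EN\asymp\bar N$. Our choices of $r$ ensure that $\sum_{j\le1/\delta}p_j\le C$ in every dimension. We show that
$$EN^2\le C(\bar N^2+\gamma\bar N),\qquad EV\ge c\bar N. \tag{12}$$

For the first bound, discard regularity. Returns on different paths or non-overlapping intervals are independent. Suppose that $[s,t]$ and $[s',t']$ overlap, with $\max(|s-s'|,|t-t'|)=j\delta>0$. One interval has a piece of length $j\delta$ outside the other, so both are returns with probability at most $C(r^2/T)^{Q/2}p_j$. Given $(s,t)$, there are at most $8j$ such pairs $(s',t')$. Summing proves the first bound.

For the second, let $N_{mB}$ count the regular returns of path $m$ that start in $B$. Two such returns have all four positions within $3r$ of each other. This has probability at most $C\prod p_j$, where $j\delta$ runs over the nonzero gaps between the ordered times. Start from $(s,t)$ and sum over the location of one further time. Because $p_ip_{j-i}\le Cp_j(p_i+p_{j-i})$, this multiplies the bound by at most $C(1+\sum_jp_j)\le C$.

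Doing this twice gives $E\sum_{m,B}N_{mB}^2\le C\bar N$. Cauchy–Schwarz gives $(EN)^2\le EV\cdot E\sum_{m,B}N_{mB}^2$, and (12) follows.

*Step 4: choosing the types.* Let $X=\sum wV$, summed over the types in Table 2. There $r_0>0$ is sufficiently small, depending on $a$. The last column omits factors depending on $a$.

*Table 2. Types used in the proof, with orders of magnitude (upper bounds for $\gamma$).*

| $Q$ | Types | $\bar N$ | $\gamma$ | $w\bar N$ |
|---|---|---|---|---|
| 1 | $T=a/4$ | $Ma^{3/2}n$ | $a^{3/2}n$ | $Mn$ |
| 2 | $T=a/4$ | $Man/\log n$ | $an/\log n$ | $Mn/\log n$ |
| 3 | $r=h$, $T=a/4$ | $Ma^{1/2}/h$ | $a^{1/2}/h$ | $Mh^{-2\nu-1}$ |
| 4 | $r=h$, $T\asymp a\min(1,M/\log n)$ | $\max(M,\log n)$ | $\log n$ | $Mh^{-2\nu}\min(1,M/\log n)$ |
| 5 | $h\le r\le r_0$, $T\asymp a\min(1,Mr)^{2/3}$ | $a^{-1/2}\max(1,Mr)$ | 1 | $Mr^{1-2\nu}\min(1,Mr)^{1/3}$ |
| 6 | $h\le r\le r_0$, all $T\le ar$ | $Mar^2/T^2$ | 1 | $Mr^{2-2\nu}$ |
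| $\ge7$ | $h\le r\le r_0$, least $T$ | $Ma/r^2$ | 1 | $Mr^{2-2\nu}$ |

In every row $\bar N\ge c\gamma$. By (12) and Minkowski's inequality,
$$(EX^2)^{1/2}\le C\sum w\bar N\le C'EX. \tag{13}$$
For $Q=6$ there are of order $\log(1/r)$ values of $T$ for each $r$. Summing the last column therefore gives $EX\ge c(a)\mathcal I$, except when $Q=5$, $\nu=2/3$ and $Mh$ is smaller than a constant depending on $a$.

In that case we use different types. Put $\ell=\log\{1/(Mh)\}$, and choose a power of two $\theta\asymp(aM\ell)^{2/3}$. Take
$$r=8^{-j}\in[h,\sqrt{h/M}],\qquad T=\theta r^{2/3}.$$
These are types when $Mh$ is small and $n$ is large. There are of order $\ell$ of them, each with $\bar N\asymp1/\ell$ and $w=\theta^2$. Hence $EX\asymp\theta^2\ge c(a)\mathcal I$.

Two different types now have $T'\le T/4$, so the longer return interval has length at least $T/2$ outside the shorter one. This gives $E(NN')\le C\bar N\bar N'$. Together with (12), it shows that $EX^2\le C\theta^4$. Thus (13) holds here too.

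In all cases the Paley–Zygmund inequality gives $P(X\ge EX/2)\ge c_0$, with $c_0>0$ independent of $a$.

*Step 5: high probability.* Split $U$ into $K$ equal dyadic pieces, with $(1-c_0)^K\le\varepsilon/2$. The variables $X$ of the pieces depend on disjoint sets of increments, so they are independent. With probability at least $1-\varepsilon/2$, some piece has $X\ge EX/2$.

It remains to discard the paths outside $\mathcal G$. Conditionally on $x(t)-x(s)=y$ with $|y|\le1$, the path has the law of $x(\cdot)+\sigma(\cdot)\{y-x(t)+x(s)\}$ for a deterministic function $0\le\sigma\le1$. So the paths outside $\mathcal G$ contribute at most
$$C\,P\big(3\sup\nolimits_{t\le1}|x(t)|+1>A\big)\,EX$$
to $EX$. For large $A$, with probability at least $1-\varepsilon/2$, their contribution is below $EX/4$ in all $K$ pieces. Since $\mathcal C_U\subset\mathcal C_{U'}$ for every piece $U'$, (11) completes the proof. $\square$

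## APPENDIX D. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* The derivatives of the functions $g\in\mathcal S$ with $\|g'\|_\infty=2$ are equicontinuous. Hence finitely many classes $\mathcal C_U$ cover these functions, and Lemma 3 gives $J_{\mathcal G}(g)\ge c\,\mathcal I\|g'\|_\infty^2$ on $\mathcal S$ with high probability.

For large $A$ we also have $\#\mathcal G\ge M/2$ with high probability, and then (3) gives $J_{\mathcal G}(g)\ge cMg(t_1)^2$. Combine these bounds with $\mathcal I\ge cM$ and Lemma 1. For each $\varepsilon>0$, with probability at least $1-\varepsilon$,
$$J_{\mathcal G}(g)\asymp J(g)\asymp M\|g\|_\infty^2+\mathcal I\|g'\|_\infty^2\quad\text{on }\mathcal S,$$
with constants depending on $\varepsilon$.

Under (A2), $E\sup_{|y|\le A}|\tau_m(y)|<\infty$ by Dudley's entropy bound. So Theorem 1(ii) applies conditionally on the covariates. Since $\|g^\circ\|_\infty\le\|g'\|_\infty$, it gives both upper bounds.

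For the lower bound, fix a nonzero $g\in\mathcal S$ with $\int g=0$, and compare the means $0$ and $c'\mathcal I^{-1/2}g$. For small $c'$, Lemma 1 and Theorem 1(i) bound their conditional divergence by $1/50$ on a covariate event of probability at least $0.9$. By Pinsker's inequality, the laws of the complete data are within $0.2$ in total variation. Any estimator therefore has error at least $\frac12c'\mathcal I^{-1/2}\|g\|_\infty$ with probability at least $0.4$ under one of them. For the level, compare $0$ with the constant $c'M^{-1/2}$. $\square$

*Proof of Theorem 3.* (i) Take $M=1$. Table 1 shows that $\mathcal I$ is bounded if $\nu<\nu_c$, and tends to infinity otherwise.

In the first case, $\Xi=O_P(1)$ and monotonicity give $\sum_rr^{-2\nu}S(r)<\infty$ almost surely. By (6), $\sum_rf_r$ converges in $H^\alpha$, and hence uniformly. Its limit satisfies $f\circ x=g$ by (5), since $\Delta(t)^2\le S(h)\to0$.

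In the second case, Lemma 3 shows that almost surely $\sup_n\inf_{\mathcal C_U}J=\infty$ for every dyadic $U$. A nonconstant $C^1$ function has a multiple $g$ in some $\mathcal C_U$. If $g=f\circ x$, then (2) gives $J(g)\le\|f\|_k^2$ for every $n$, a contradiction.

(ii) If $\nu<\nu_c$, apply Theorem 2 to a small ball of linear functions.

Suppose that $\nu\ge\nu_c$, and use only the first curve. Let $\mathcal K$ be the closure in $C[0,1]$ of the $C^2$ ball, and let $\mathcal B_x=\{f\circ x:\|f\|_k\le1\}$. Both sets are compact, convex and symmetric. Since $\mathcal K\subset C^1$, part (i) shows that almost surely their intersection contains only constants.

Fix $t$, and let $\lambda$ range over finite linear combinations of evaluations at rational times. The minimax theorem gives
$$\inf_\lambda\sup_{g\in\mathcal K,\ \tilde g\in\mathcal B_x}\{g^\circ(t)-\lambda(g-\tilde g)\}=\sup_{g\in\mathcal K\cap\mathcal B_x}g^\circ(t)=0 .$$
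The supremum on the left equals
$$\rho_\lambda(x)=\sup_{g\in\mathcal K}|g^\circ(t)-\lambda(g)|+\operatorname{Var}\{\lambda(\tau\circ x)\mid x\}^{1/2}.$$
Enumerate the functionals with rational coefficients as $\lambda_1,\lambda_2,\dots$. Then $\min_{j\le N}\rho_{\lambda_j}(x)\to0$ almost surely as $N\to\infty$.

Let $\tilde x$ be the linear interpolant of the observed covariates. For each $j$, $\rho_{\lambda_j}(\tilde x)\to\rho_{\lambda_j}(x)$. At any fixed time, estimate $\eta=\mu+\tau\circ x$ by applying $(b')^{-1}$ to the average of the $\lceil\sqrt n\rceil$ nearest responses, with value zero if this is undefined. Continuity and Chebyshev's inequality show that this estimator $\hat\eta$ is consistent, uniformly over $\mathcal K$.

Choose $j\le N$ to minimize $\rho_{\lambda_j}(\tilde x)$, and estimate $\mu^\circ(t)$ by $\lambda_j(\hat\eta)$. The index $j$ depends only on the covariates. So the error is at most $\rho_{\lambda_j}(x)(1+|Z|)+o_P(1)$, where $Z$ is standard normal. Letting $N$ grow slowly with $n$ gives uniform consistency at $t$. Do this on a slowly refining grid of values of $t$ and interpolate. Equicontinuity of $\mathcal K$ gives consistency in supremum norm. $\square$
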